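# Experimental Evaluation of Algorithm-Assisted Decisions with Several Components: Sharp Bounds for Two, Worst-Case Intractability for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A judge who is shown a risk assessment sets bail and release conditions together. Imai et al. (2023) showed how an experiment can reveal whether the assessment improves a single ordered decision, and left open the case of several components. We study this case for a binary outcome under randomized provision, an exclusion restriction, monotone response, and joint unconfoundedness with overlap. The evaluation depends on a vector of principal scores, the probabilities that each decision is just strict enough to prevent a negative outcome. With one component, the identified set of this vector is a point. With two components, we show that it is exactly a box. This yields explicit sharp bounds on principal causal effects and on the algorithm's effect on expected utility. With three components of $k+1$ levels each, the set has a face that projects onto the cut polytope on $\Omega(k)$ vertices, even when every step in every component has the same additive effect. As a result, deciding from arbitrary given decision probabilities whether the algorithm necessarily helps is coNP-complete as $k$ grows. In the worst case, the smallest linear program for the identified set has size $2^{\Theta(k)}$. For any fixed number $m\ge4$ of components, the exponent is $k^{m-2}$ up to a logarithmic factor.

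## 1 Introduction

Many consequential decisions are bundles of smaller ones. A physician chooses the doses of several drugs, and a judge chooses a bail amount together with conditions of release. When an algorithm advises such a decision-maker, it may tighten one part of the bundle and relax another. To learn whether the advice helps, one has to evaluate the bundle as a whole.

Imai et al. (2023) developed a framework for evaluating algorithmic advice and applied it to a randomized trial of the pretrial Public Safety Assessment (PSA). Using principal stratification (Frangakis and Rubin, 2002), they classify each case by the most lenient decision that would prevent a negative outcome. They then ask whether the PSA moves the judge toward that decision. Their identification argument requires the decisions to be totally ordered. They point out that an effect of the PSA on release conditions could violate their exclusion restriction, and they leave multi-dimensional decisions as an open problem.

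Later work has clarified when evaluations of this kind are point identified. Ben-Michael et al. (2025) dispense with unconfoundedness for a binary decision by using only the baseline potential outcome. Koch and Imai (2026a,b) characterize the counterfactual losses and support restrictions that give point identification under unconfoundedness. Outside these cases, the general tool is a linear program with one variable per principal stratum (Balke and Pearl, 1997; Hashimoto et al., 2026). That program is already exponentially large for a decision with two components.

In this paper, we show that the number of components determines what kind of answer is possible. We maintain the assumptions of Imai et al. (2023), with unconfoundedness stated jointly for all potential outcomes. With two components, the principal scores are generally unidentified, but each can be moved throughout its own interval without disturbing any other. We obtain explicit sharp bounds for principal causal effects and expected utility, as well as a minimax regret decision rule.

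Our main result is that no comparable solution exists for three components. Suppose there are no covariates and the response is linear with equal slopes. Even then, it is coNP-complete to decide, from the judge's decision probabilities in the two arms, whether the algorithm necessarily improves expected utility. In addition, every linear program for the identified set has size exponential in the number of levels. The same is true of every formula that expresses the sharp upper bound by sums and maxima. These two statements need no conjecture from complexity theory. We construct a program whose exponent is of the optimal order for three components, and optimal up to a logarithm for any larger fixed number.

Several earlier results are close to ours. For two components, the lower endpoint of a single score is the sufficient cause interaction contrast (VanderWeele and Robins, 2008; VanderWeele, 2010). The upper endpoint is the transfer map of Stanley (1986). What we add is that all combinations of values are attainable at once. This fact is related to the correspondence between planar orders and network flows (Mészáros et al., 2019), and our proof uses the gluing argument of Vorob'ev (1962).

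On the negative side, Boushehrian et al. (2026) show that sharp instrumental variable bounds cannot be written with polynomially many linear expressions. Such a count does not rule out a small program with auxiliary variables, whereas our lower bound does. Pitowsky (1991) connected general problems of bounding probabilities to correlation polytopes and NP-completeness. In our problem, however, the marginal probabilities are fixed and the events involve only neighboring decisions. We overcome these restrictions with a crossing construction in the spirit of Garey et al. (1976) and Lichtenstein (1982). Aboulker et al. (2019) also use crossing constructions to bound the size of linear programs.

## 2 Pretrial Decisions with Several Components

In this section, we describe the setting that motivates our analysis and introduce a running example.

### 2.1 Background

In the Dane County experiment of Imai et al. (2023), the PSA was given to the judge in an essentially random half of first appearance hearings. The published analysis codes the decision as a signature bond, a small cash bond, or a large cash bond. The judge could also order monitoring, drug testing, or a stay-away condition (Ben-Michael et al., 2025). If the PSA changes these orders and they affect behavior, they must be treated as part of the decision.

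Once they are included, a case need not have a single most lenient sufficient decision. An arrestee may appear in court under either a large bond alone or a small bond with monitoring. Neither decision is more lenient than the other in every respect.

### 2.2 A Running Example

Table 1 gives hypothetical success probabilities for three bond levels and two monitoring levels. We return to it in Section 4. We do not analyze any field data in this paper.

| | Signature bond | Small cash bond | Large cash bond |
|---|---|---|---|
| No monitoring | 0.55 | 0.60 | 0.70 |
| Monitoring | 0.60 | 0.80 | 0.90 |

*Table 1: Hypothetical Probability of No Negative Outcome under Each Decision.*

## 3 The Proposed Evaluation Methodology

We first define the quantities of interest for any number of components. We then treat two components in Section 3.3, and three or more in Section 3.4.

### 3.1 The Setup

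We suppress the index of the case. Let $Z\in\{0,1\}$ indicate provision of the PSA, and let $X$ denote the observed covariates. The decision $D$ has $m$ ordered components and takes values in
$$\mathcal D=\{0,\ldots,k_1\}\times\cdots\times\{0,\ldots,k_m\}.$$
We write $d\le d'$ if $d'$ is at least as strict as $d$ in every component, and $u_j$ for the $j$th unit vector. The outcome is binary, with $Y=1$ indicating a negative outcome. Potential decisions are $D(z)$ and potential outcomes are $Y(z,d)$. We observe $D=D(Z)$ and $Y=Y(Z,D)$, and we rule out interference between cases.

**Assumption 1 (Randomization).** $Z$ is independent of $(X,D(0),D(1),\{Y(z,d)\}_{z,d})$, and $0<\Pr(Z=1)<1$.

**Assumption 2 (Exclusion Restriction).** $Y(0,d)=Y(1,d)=Y(d)$ for all $d$.

**Assumption 3 (Monotonicity).** $Y(d')\le Y(d)$ whenever $d\le d'$.

**Assumption 4 (Joint Unconfoundedness and Overlap).** The vector $\{Y(d)\}_{d\in\mathcal D}$ is independent of $D$ given $(X,Z)$. Moreover, $p_{zd}(x)=\Pr(D=d\mid Z=z,X=x)>0$ for all $z,d,x$.

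The independence in Assumption 4 holds if $X$ includes everything the judge knows about the case. When $m=1$, it is equivalent under monotonicity to unconfoundedness for one potential outcome at a time (Imai et al., 2023, Lemma S2). When $m\ge2$, it is stronger. Section 3.5 treats the weaker version and departures from it.

### 3.2 Causal Quantities of Interest

The principal stratum of a case is its set of sufficient decisions, $S=\{d:Y(d)=0\}$. By Assumption 3, $S$ is an *upper set*: if $d\in S$ and $d\le d'$, then $d'\in S$. Let $R$ be the set of minimal elements of $S$. Thus $r\in R$ means that $r$ prevents the negative outcome and that no relaxation of $r$ does. The principal scores are
$$e_r(x)=\Pr(r\in R\mid X=x),\qquad r\in\mathcal D.$$

For a set of decisions $\mathcal C$, the average principal causal effect is
$$\mathsf{APCE}(\mathcal C,r)=\Pr\{D(1)\in\mathcal C\mid r\in R\}-\Pr\{D(0)\in\mathcal C\mid r\in R\}.$$
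Let $c_0\ge0$ be the cost of a negative outcome and $c_1>0$ the cost of unnecessary harshness. The utility of decision $d$, and the effect of the PSA on expected utility, are
$$U(d)=\begin{cases}-c_0& d\notin S,\\ 1& d\in R,\\ 1-c_1& d\in S\setminus R,\end{cases}\qquad \theta=\mathbb E\{U(D(1))-U(D(0))\}.$$
When $m=1$, this is the utility of Imai et al. (2023), and the choices $\mathcal C=\{d\}$ and $\mathcal C=\{d:d\ge r\}$ give their principal effects.

Under Assumptions 1–4, the data identify
$$\mu_d(x)=\Pr(d\in S\mid X=x)=\Pr(Y=0\mid D=d,X=x)$$
and $\tau_d(x)=p_{1d}(x)-p_{0d}(x)$. Write $\tau_{\mathcal C}=\sum_{d\in\mathcal C}\tau_d$. Then
$$\mathsf{APCE}(\mathcal C,r)=\frac{\mathbb E\{e_r(X)\tau_{\mathcal C}(X)\}}{\mathbb E\{e_r(X)\}},\qquad \theta=\mathbb E\sum_d\tau_d(X)g_d(X),\tag{1}$$
where
$$g_d=-c_0+(1+c_0-c_1)\mu_d+c_1e_d.\tag{2}$$

The only unknown in these expressions is the vector of scores. We call a distribution $Q$ on upper sets *compatible* with $\mu$ if $Q(d\in S)=\mu_d$ for every $d$. Define the polytope
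$$\mathcal E(\mu)=\{(Q(r\in R))_{r\in\mathcal D}:Q\text{ is compatible with }\mu\}.$$
By Lemma S1 in the appendix, $\mathcal E(\mu(x))$ is the identified set of the scores at $x$, and there are no restrictions across values of $x$. Throughout, $\mu$ is a nondecreasing function from $\mathcal D$ to $[0,1]$.

### 3.3 Nonparametric Identification with Two Components

Set $\mu_d=0$ if $d$ has a negative coordinate. For $m=1$, the set $\mathcal E(\mu)$ is the single point with $e_r=\mu_r-\mu_{r-1}$. For any $m$, define
$$\overline e_r=\mu_r-\max_j\mu_{r-u_j}.$$
For $m=2$, also define
$$\underline e_r=\max\{0,\ \mu_r-\mu_{r-u_1}-\mu_{r-u_2}+\mu_{r-u_1-u_2}\}.$$

These are the Fréchet bounds computed from a $2\times2$ square of decisions. Neighboring squares share potential outcomes, so one would expect the value of one score to restrict the others. The following theorem shows that this never happens.

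**Theorem 1 (Identified Set with Two Components).** *If $m=2$, then for every $\mu$,*
$$\mathcal E(\mu)=\prod_{r\in\mathcal D}[\,\underline e_r,\overline e_r\,].$$

The proof appears in Appendix S1.2. Although there are $\binom{k_1+k_2+2}{k_1+1}$ principal strata, we never need to enumerate them. Let $\underline g_d$ and $\overline g_d$ be the values of (2) at $\underline e_d$ and $\overline e_d$, and write $a_+=\max(a,0)$.

**Theorem 2 (Sharp Bounds with Two Components).** *Suppose that $m=2$ and Assumptions 1–4 hold. With all functions evaluated at $X$, the identified set of $\theta$ is the interval*
$$\Big[\ \mathbb E\sum_d\min(\tau_d\underline g_d,\tau_d\overline g_d),\ \ \mathbb E\sum_d\max(\tau_d\underline g_d,\tau_d\overline g_d)\ \Big].\tag{3}$$
*If $\mathbb E(\overline e_r)>0$, the supremum of $\mathsf{APCE}(\mathcal C,r)$ over the distributions that are consistent with the data and have $\Pr(r\in R)>0$ is*
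$$\inf\Big\{\lambda:\ \mathbb E\big[\overline e_r(\tau_{\mathcal C}-\lambda)_+-\underline e_r(\lambda-\tau_{\mathcal C})_+\big]\le0\Big\}.\tag{4}$$
*The infimum is the negative of (4) computed with $-\tau_{\mathcal C}$.*

The proof appears in Appendix S1.3. In particular, the experiment establishes that the PSA helps exactly when the left endpoint of (3) is positive.

### 3.4 Three or More Components

We now fix $m\ge3$ and let $k_1=\cdots=k_m=k$. Our lower bounds use the linear response
$$\mu^*_d=h|d|,\qquad |d|=d_1+\cdots+d_m,\qquad h=\frac1{mk}.$$
Under this response, every step in every component raises the success probability by the same amount.

We need three definitions. The *cut polytope* $\mathrm{CUT}(H)$ of a graph $H$ is the convex hull of the vectors $(\mathbf 1\{\sigma_i\ne\sigma_j\})_{ij\in H}$, indexed by the edges, over all binary labelings $\sigma$ of the vertices. The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Auxiliary variables and equations are not counted. Finally, a *formula* is an expression built from linear functions of $\tau$ by sums and maxima, and its *length* is the number of occurrences of linear functions. Without covariates, the right endpoint of (3) is a formula of length $2|\mathcal D|$.

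**Theorem 3 (Three or More Components).** *Fix $m\ge3$ and rational costs $c_0\ge0$, $c_1>0$. Suppose that Assumptions 1–4 hold without covariates. Constants may depend on $m$ and the costs, but not on $k$.*

*(a) If $m=3$ and $k\ge99$, then $\mathrm{CUT}(K_n)$ with $n=\lfloor(k-3)/48\rfloor$ is an affine image of a face of $\mathcal E(\mu^*)$. If $m\ge4$, there is $\gamma>0$ such that, for large $k$, the same holds for $\mathrm{CUT}(H)$ for every connected graph $H$ with at most $\gamma k^{m-2}$ edges.*

*(b) For every $\mu$,*
$$\mathrm{xc}\{\mathcal E(\mu)\}\le(2k+1)\,64^{(k+1)^{m-2}}.$$
*For the linear response,*
$$\mathrm{xc}\{\mathcal E(\mu^*)\}\ge\begin{cases}2^{\Omega(k)}&m=3,\\ 2^{\Omega(k^{m-2}/\log k)}&m\ge4.\end{cases}$$
*The same lower bounds apply to the length of any formula that gives the sharp upper bound on $\theta$ at $\mu^*$ for all $\tau$.*

*(c) Let $\mu=\mu^*$. Given $k$ and strictly positive rational decision probabilities $(p_{0d},p_{1d})_{d\in\mathcal D}$, it is coNP-complete to decide whether $\theta>0$ under every compatible distribution. For some constant $C$, it is NP-hard to compute either sharp bound on $\theta$ to within $k^{-C}$.*

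The proof appears in Appendices S1.4 and S2. Its idea is as follows. Setting suitable scores to their upper bounds leaves freedom only in two consecutive levels of $|d|$. Among the cases for which these levels matter, each decision in the lower level is sufficient with probability $1/3$. An extreme score then forces two neighboring decisions to be sufficient either for the same cases or for disjoint sets of cases. These are the constraints of a fractional three-coloring of a planar map. We design a map in which two signals cross without interfering, so that all pairs of $n$ signals can be compared.

For comparison, there are $2^{\Theta(k^{m-1})}$ principal strata. Part (b) therefore removes a factor of $k$ from the exponent of the standard linear program. It also shows that, in the worst case, at most a further logarithmic factor can be removed.

The difficulty arises because a human decision-maker spreads probability over many decisions, so that $\theta$ involves many scores with both signs. Questions that involve only a few scores remain tractable.

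**Theorem 4 (A Few Scores with Any Number of Components).** *For every $m$ and $\mu$:*

*(a) The vector $\overline e$ belongs to $\mathcal E(\mu)$ and is its coordinatewise maximum. It is attained by $S=\{d:\omega\le\mu_d\}$, where $\omega$ is uniform on $(0,1]$.*

*(b) The projection of $\mathcal E(\mu)$ onto any $q$ coordinates is described by a linear system with at most $(m+2)^q(|\mathcal D|+1)$ variables and $O(m)$ constraints per variable.*

The proof, which applies the disjunctive programming method of Balas (1998), appears in Appendix S1.5. Taking $q=1$ and letting $\underline e_r$ be the minimum of this program extends formula (4) to every $m$.

Part (a) has an implication for parametric modeling. Suppose the probit model of Imai et al. (2023) is extended by giving each decision its own cutoff while keeping one latent error. That model imposes the distribution in part (a). Among all compatible distributions, it reports the lowest rate of unnecessary harshness for every decision.

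### 3.5 Sensitivity Analysis

The judge may use information that is missing from $X$. To allow for this, we keep overlap and replace the independence in Assumption 4 with
$$\Pr\{Y(r)=1\mid D(z)=d,X\}\le\Gamma\,\Pr\{Y(r)=1\mid D(z)=d',X\}\quad\text{for all }z,r,d,d'.\tag{5}$$
The single parameter $\Gamma\in[1,\infty]$ bounds ratios of the type used in the nonparametric sensitivity analysis of Imai et al. (2023). The value $\Gamma=1$ is unconfoundedness for one potential outcome at a time, and $\Gamma=\infty$ imposes no restriction.

**Theorem 5 (Sharp Bounds under Confounding).** *Suppose that Assumptions 1–3, overlap, and (5) hold. For every $m$, each sharp bound on $\theta$ is the expectation over $X$ of the value of a linear program with $O(m^2|\mathcal D|^3)$ variables and $O(m^3|\mathcal D|^3)$ constraints.*

The proof appears in Appendix S1.5. These bounds remain valid under Assumption 4, but they need not be sharp there. Theorem 3 thus describes the cost of using joint unconfoundedness in full.

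### 3.6 Optimal Decision Rule

If the scores were known, the optimal decision at $x$ would maximize $g_d(x)$. With two components, Theorem 1 shows that the largest possible regret of decision $d$ is
$$\Big\{\max_{d'\ne d}\overline g_{d'}(x)-\underline g_d(x)\Big\}_+.$$
Minimizing this expression over $d$ at each $x$ gives a minimax regret rule among deterministic rules. For general $m$, the regret of $d$ against $d'$ involves two scores, so Theorem 4(b) gives the rule through linear programs of polynomial size. The same holds for the comparison of any two deterministic rules.

## 4 Numerical Illustration

In this section, we apply the results to two small hypothetical examples.

### 4.1 Two Components

Write a decision in Table 1 as (bond, monitoring). Theorem 1 gives $e_{11}\in[0.15,0.20]$ and $e_{21}\in[0,0.10]$, and the other four scores are identified. Suppose the PSA moves 10% of all cases from $(2,1)$ to $(1,1)$, and let $c_1=1$. By Theorem 2,
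$$\theta\in[\,0.005-0.01c_0,\ 0.02-0.01c_0\,].$$
The PSA helps if $c_0<0.5$ and hurts if $c_0>2$. Between these values, no sample size settles the question. A model with one latent error would instead report a definite change of sign at $c_0=1$.

### 4.2 Three Components

The box property already fails for three binary components. Take $\mu^*_d=|d|/3$ and put $s_r=1-3e_r$. Then $s_{u_i+u_j}=\tfrac32\Pr\{Y(u_i)\ne Y(u_j)\}$, and so
$$s_{110}\le s_{101}+s_{011}.$$
Yet each of these three quantities ranges over $[0,1]$. The value 0 is attained by the distribution in Theorem 4(a). The value 1 is attained by $S=\{d:d_j=1\}$ with $j$ chosen uniformly.

Let $c_0=1/2$ and $c_1=2$. Suppose the PSA moves 10% of cases from $101$ to $110$, and another 10% from $011$ to $001$. Then
$$\theta=\tfrac1{60}+\tfrac1{15}(s_{101}+s_{011}-s_{110}).$$
The sharp lower bound is $1/60$, so the PSA helps. Bounding the scores one at a time gives only $-1/20$.

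## 5 Concluding Remarks

We have extended the evaluation of algorithm-assisted decisions to decisions with several ordered components. Under Assumptions 1–4, one component gives point identification and two give explicit sharp bounds. With three or more, sharp evaluation of the effect on expected utility is intractable in the worst case. A study of bail and monitoring therefore falls on the tractable side of the boundary.

Our results have several limitations. The lower bounds are asymptotic in the number of levels, and small problems can still be solved exactly. They are proved for the linear response with equal slopes, and we do not know whether every smooth, strictly increasing response is equally difficult. The decision probabilities in the hardness proof are chosen adversarially. Finally, we have not addressed estimation, for which overlap becomes demanding as the number of decisions grows.

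---

# Supplementary Appendix

## S1 Proofs of the Theorems

The *lower neighbors* of a decision $r$ are the points $r-u_j$ that lie in $\mathcal D$. For an upper set $S$, we have $r\in R$ exactly when $S$ contains $r$ and none of its lower neighbors.

### S1.1 Lemmas

**Lemma S1.** *Under Assumptions 1–4, equation (1) holds. A measurable function $e(\cdot)$ is consistent with the observed distribution if and only if $e(x)\in\mathcal E(\mu(x))$ for almost every $x$.*

*Proof.* Assumptions 1 and 4 give
$$\Pr\{D(z)=d,S=S_0\mid X\}=p_{zd}(X)\Pr(S=S_0\mid X)$$
for every upper set $S_0$. This proves (1) and necessity.

For sufficiency, let $Q_x$ be the lexicographically smallest distribution that is compatible with $\mu(x)$ and has scores $e(x)$. It is a semialgebraic function of $(\mu(x),e(x))$, and hence measurable. Given $X=x$, draw $S$, $D(0)$, and $D(1)$ independently from $Q_x$, $p_{0\cdot}(x)$, and $p_{1\cdot}(x)$. Draw $Z$ independently of all of these variables. The resulting distribution satisfies the assumptions and reproduces the data. $\square$

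For $m\ge2$, define the slices $\mathcal D_t=\{d:d_1-d_2=t\}$ and the bands $\mathcal B_t=\mathcal D_{t-1}\cup\mathcal D_t\cup\mathcal D_{t+1}$, with the order inherited from $\mathcal D$.

**Lemma S2.** *For $-k_2\le t\le k_1$, let $Q_t$ be a distribution on the upper sets of $\mathcal B_t$. Suppose that $Q_t$ and $Q_{t+1}$ induce the same distribution on $\mathcal D_t\cup\mathcal D_{t+1}$. Then there is a random upper set $S$ of $\mathcal D$ with $S\cap\mathcal B_t\sim Q_t$ for all $t$. For $r\in\mathcal D_t$, the probability of $r\in R$ is determined by $Q_t$.*

*Proof.* Draw the first band from its distribution. Having drawn $S$ through slice $t+1$, draw slice $t+2$ from its conditional distribution under $Q_{t+1}$ given slices $t$ and $t+1$. By induction, each band has the required distribution. A point of $\mathcal D_t$ and all its lower neighbors lie in $\mathcal B_t$. Hence $S$ is an upper set, and the last claim follows. $\square$

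**Lemma S3.** *Fix decisions $r_1,\ldots,r_q$. For a finite measure $Q$ on upper sets, record its total mass, the values $Q(d\in S)$ for all $d$, and the values $Q(r_a\in R)$ for $a\le q$. The set of all such records is a linear image of a polyhedral cone with at most $(m+2)^q(|\mathcal D|+1)$ variables and $O(m)$ constraints per variable.*

*Proof.* For each $r$, every upper set satisfies at least one of the following conditions: $r\notin S$; $r\in R$; or $r-u_j\in S$ for a specified $j$. Each condition fixes certain decisions inside or outside $S$, and each determines whether $r\in R$. Choosing one condition for each $r_a$ defines at most $(m+2)^q$ classes, which together cover all upper sets.

For each class, introduce a mass $w$ and a nondecreasing function $\nu:\mathcal D\to[0,w]$. Require $\nu_d=w$ for decisions fixed inside $S$, and $\nu_d=0$ for decisions fixed outside. The mass and marginals of any measure supported on the class satisfy these constraints. Conversely, the sets $\{d:\omega\le\nu_d\}$, with $\omega$ distributed by Lebesgue measure on $(0,w]$, lie in the class and have this mass and these marginals.

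Every measure is a sum of measures supported on the classes. Its record is obtained by adding the $w$'s, adding the $\nu$'s, and adding the $w$'s of the classes in which $r_a\in R$. $\square$

The last lemma contains the main construction. For $\mu=\mu^*$ and $r\ne0$, put $s_r=1-e_r/h$. Since $0\le e_r\le\overline e_r=h$, we have $0\le s_r\le1$.

**Lemma S4.** *Suppose that one of the following holds:*

*(i) $m=3$ and $H=K_n$ with $2\le n\le(k-3)/48$;*

*(ii) $m\ge4$ and $H$ is a minor of the $(m-1)$-dimensional grid graph with $\lfloor(k-2)/(4m-4)\rfloor\ge1$ vertices per side.*

*Then there are a set $\mathcal P\subset\mathcal D$, targets $t_r\in\{0,1\}$ for $r\in\mathcal P$, and a decision $r(ij)$ for each edge of $H$, with the following properties. All these decisions have $|r|\ge2$. Moreover, with $V=\sum_{r\in\mathcal P}|s_r-t_r|$:*

*(A) For every binary labeling $\sigma$, some point of $\mathcal E(\mu^*)$ has $V=0$ and $s_{r(ij)}=\mathbf 1\{\sigma_i\ne\sigma_j\}$ for all edges $ij$.*

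*(B) At every point of $\mathcal E(\mu^*)$, the vector $(s_{r(ij)})_{ij}$ is within sup-norm distance $C_mk^6V$ of $\mathrm{CUT}(H)$, where $C_m$ depends only on $m$.*

*The construction takes polynomial time, given the minor in case (ii).*

We prove this lemma in Appendix S2.

### S1.2 Proof of Theorem 1

If $r$ lies on an axis, it has at most one lower neighbor, and $e_r=\underline e_r=\overline e_r$. Otherwise, put $r^-=r-u_1-u_2$. Then
$$e_r=\mu_r-\mu_{r-u_1}-\mu_{r-u_2}+Q(r-u_1\in S,\ r-u_2\in S).$$
The last term lies between $\mu_{r^-}$ and $\min(\mu_{r-u_1},\mu_{r-u_2})$. Together with $e_r\ge0$, this shows that $\mathcal E(\mu)$ is contained in the box.

For the converse, fix a point $e$ of the box and an index $t$. We construct $Q_t$ from a uniform variable $\omega$ on $(0,1]$. Include $d\in\mathcal B_t$ in $S$ when $\omega\le\mu_d$, with one type of exception. For each $r\in\mathcal D_t$ off the axes, include $r-u_2$ when
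$$\omega\in(0,\mu_{r^-}]\cup J_r,$$
where $J_r$ is a subinterval of $(\mu_{r^-},\mu_r]$ of length $\mu_{r-u_2}-\mu_{r^-}$. All the marginals equal $\mu$.

The event assigned to $r-u_2$ contains that of $r^-$ and is contained in that of $r$. Apart from the incomparable point $r-u_1$, every other point of $\mathcal B_t$ is either at most $r^-$ or at least $r$. Hence $S$ is an upper set of $\mathcal B_t$.

The probability of $r\in R$ is the length of $(\mu_{r-u_1},\mu_r]\setminus J_r$. As $J_r$ slides from its leftmost to its rightmost position, this length moves continuously from $\overline e_r$ to $\underline e_r$. It does not depend on the other intervals. We may therefore choose the intervals to give the score $e_r$ for every $r\in\mathcal D_t$.

It remains to glue the bands. The values of $d_1-d_2$ at two incomparable points differ by at least 2, so $\mathcal D_t\cup\mathcal D_{t+1}$ is totally ordered. The distribution of an upper set of a totally ordered set is determined by its marginals. Thus $Q_t$ and $Q_{t+1}$ agree on their overlap, and Lemma S2 completes the proof. $\square$

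### S1.3 Proof of Theorem 2

By Lemma S1 and Theorem 1, the scores can be chosen freely within their intervals, separately for each decision and each $x$. Optimizing each term of (1) gives the endpoints of (3). Convex combinations give all intermediate values.

For the second claim, $\lambda$ is an upper bound on $\mathsf{APCE}(\mathcal C,r)$ exactly when $\mathbb E\{e_r(\tau_{\mathcal C}-\lambda)\}\le0$ for every admissible $e_r(\cdot)$. Allowing $e_r=0$ does not change this condition. The expectation is maximized by taking $e_r=\overline e_r$ where $\tau_{\mathcal C}>\lambda$ and $e_r=\underline e_r$ elsewhere. This gives (4). The infimum follows by changing signs. $\square$

### S1.4 Proof of Theorem 3

We use four published results.

1. $\mathrm{xc}\{\mathrm{CUT}(K_n)\}\ge2^{\Omega(n)}$ (Fiorini et al., 2015).
2. There are $N$-vertex graphs of bounded degree whose independent set polytopes have extension complexity $2^{\Omega(N/\log N)}$ (Göös et al., 2018, Theorem 1 and the remark after it).
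3. For fixed $M\ge3$, every connected graph with $N$ edges is a minor of the $M$-dimensional grid of side $O(N^{1/(M-1)})$ (de Berg et al., 2018, a consequence of their Cube Wiring Theorem).
4. Deciding whether a graph has a cut with at least $\kappa$ edges is NP-complete (Garey et al., 1976).

*Part (a).* Because $0\le s_r\le1$ and the targets are 0 or 1, the function $V$ is affine and nonnegative on $\mathcal E(\mu^*)$. Its zero set is therefore a face. By Lemma S4, the map $e\mapsto(s_{r(ij)})_{ij}$ sends this face onto $\mathrm{CUT}(H)$. For $m\ge4$, result 3 with $M=m-1$ supplies the required minor.

*Part (b), upper bound.* A slice is a union of $(k+1)^{m-3}$ two-dimensional grids. Each of these has at most $\binom{2k+2}{k+1}\le4^{k+1}$ upper sets. A band thus has at most $64^{(k+1)^{m-2}}$ upper sets.

Introduce one nonnegative variable for each upper set of each of the $2k+1$ bands. Impose equations for total mass one, for the marginals $\mu$, and for agreement on overlaps. By Lemma S2, $\mathcal E(\mu)$ is a linear image of this system.

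*Part (b), lower bounds.* Extension complexity does not increase on passing to a face or an affine image. For $m=3$, combine part (a) with result 1.

For $m\ge4$, take a graph $G$ from result 2 with $N$ of order $k^{m-2}$. Let $H$ be $G$ with a new vertex 0 joined to all the others. It is connected and has $O(N)$ edges, so part (a) applies when the constant in $N$ is small enough. For each edge $ij$ of $G$, the inequality $y_{ij}\le y_{0i}+y_{0j}$ is valid on $\mathrm{CUT}(H)$. A cut satisfies it with equality unless both $i$ and $j$ are separated from 0. The face on which all these inequalities are tight therefore projects, through $(y_{0i})_i$, onto the independent set polytope of $G$.

*Part (b), formulas.* Consider a formula of length $L$, written as a tree. Give each node a weight, equal to 1 at the root. At a sum, require each child to have its parent's weight. At a maximum, require the children's weights to add up to the parent's weight. Require the $L$ leaf weights to be nonnegative.

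Let $P$ be the set of weighted sums of the coefficient vectors at the leaves. Then $\mathrm{xc}(P)\le L$. By induction on the tree, the formula equals $\max_{y\in P}\tau^\top y$.

Suppose the formula equals $\max_{e\in\mathcal E(\mu^*)}\tau^\top g(e)$ for all feasible $\tau$. By homogeneity, it does so whenever $\sum_d\tau_d=0$. Hence $P$ and $g\{\mathcal E(\mu^*)\}$ have the same image under $y\mapsto(y_d-y_0)_d$. Since $g_0$ is constant and $c_1>0$, this image is affinely isomorphic to $\mathcal E(\mu^*)$. Thus $L\ge\mathrm{xc}\{\mathcal E(\mu^*)\}$.

*Part (c).* The minimum of $\theta$ is attained at a basic solution of the linear system that defines compatibility. Such a solution uses at most $|\mathcal D|+1$ upper sets and has polynomial bit length. It certifies a negative answer, so the problem is in coNP.

For hardness, let $G$ be a graph on $n\ge2$ vertices, and let $\kappa\le n^2$ be a positive integer. Apply Lemma S4 with $H=K_n$. For $m=3$, take $k=48n+3$. For $m\ge4$, take $k=(4m-4)n+2$, and represent vertex $i$ by row $i$ of one $n\times n$ layer of the grid together with column $i$ of the next layer. Taking $C_m$ to be an integer, define the affine function
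$$f(e)=\kappa-\tfrac12-\sum_{ij\in G}s_{r(ij)}+n^2C_mk^6V.$$
Property (B) gives $f\ge\kappa-\frac12-\mathrm{maxcut}(G)$ on $\mathcal E(\mu^*)$, and property (A) shows that equality is attained.

Write $f(e)=f_0+\sum_{|r|\ge2}w_re_r$, and set $w_r=0$ for $|r|\le1$. For $d\notin\{0,u_1\}$, put $\tau_d=\varepsilon w_d$. The values $g_0=-c_0$ and $g_{u_1}=-c_0+(1+c_0)h$ are constant on $\mathcal E(\mu^*)$ and distinct. We can therefore solve two linear equations for $\tau_0$ and $\tau_{u_1}$ so that
$$\sum_d\tau_d=0\qquad\text{and}\qquad\theta=\varepsilon c_1f(e)\ \text{ on }\mathcal E(\mu^*).$$

Every $|\tau_d|/\varepsilon$ is bounded by a polynomial in $k$. Let $p_{0d}=1/|\mathcal D|$ and $p_{1d}=p_{0d}+\tau_d$. Choose an inverse polynomial $\varepsilon>0$ so small that $|\tau_d|<1/|\mathcal D|$ for all $d$. The sharp lower bound on $\theta$ is then
$$\varepsilon c_1\{\kappa-\tfrac12-\mathrm{maxcut}(G)\}.$$
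It is positive exactly when $\mathrm{maxcut}(G)<\kappa$, and its absolute value is at least $\varepsilon c_1/2$. Result 4 now gives both hardness claims for the lower bound. Replacing $\tau$ by $-\tau$ gives the claim for the upper bound. $\square$

### S1.5 Proofs of Theorems 4 and 5

For Theorem 4(a), $e_r$ equals $\mu_r$ minus the probability that some lower neighbor of $r$ is in $S$. That probability is at least $\max_j\mu_{r-u_j}$. Equality holds for every $r$ when $S=\{d:\omega\le\mu_d\}$. Part (b) is Lemma S3 with the mass set to 1 and the marginals set to $\mu$.

For Theorem 5, fix $x$. For each pair $(d,d')$, consider the measure
$$Q^{dd'}(\cdot)=\Pr\{D(0)=d,\ D(1)=d',\ S\in\cdot\mid X=x\}.$$
Represent it by Lemma S3 with $q=2$, $r_1=d$, and $r_2=d'$.

The observed probabilities $\Pr(D=d,Y=y\mid Z=z,X=x)$ are linear in the records of these measures, and so is the conditional effect on utility. The $2|\mathcal D|^3$ constraints in (5) are also linear, because their denominators $p_{zd}(x)$ are known and positive. Every admissible distribution thus gives a feasible point of a linear program of the stated size.

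Conversely, a feasible point gives measures $Q^{dd'}$, and hence an admissible conditional distribution of $(D(0),D(1),S)$. Choose optimal points measurably, as in Lemma S1, and draw $Z$ independently. The resulting distributions attain the bounds. $\square$

## S2 Proof of Lemma S4

We call $|d|$ the *level* of $d$ and write $A_d=\{d\in S\}$. For any lower neighbor $a$ of $r$,
$$hs_r=\Pr\Big(\bigcup_bA_b\setminus A_a\Big),$$
where $b$ ranges over the lower neighbors of $r$. These neighbors all have the same marginal probability. Two facts follow.

**(F1)** The indicators of the lower neighbors of $r$ disagree with probability at most $mhs_r$.

**(F2)** Suppose that, outside an event of probability $\epsilon$, each lower neighbor of $r$ has the same indicator as one of two given lower neighbors $a$ and $b$. Then $2hs_r=\Pr(A_a\triangle A_b)+O(\epsilon)$.

### S2.1 The Construction for Three Components

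Let $\ell=k-3$. Give target 0 to every decision of level $\ell$ or $\ell+3$.

We call the decisions of level $\ell$ *sites* and identify them with their first two coordinates. For a site $p$ with both coordinates positive, the decision $(p,\ell+1-p_1-p_2)$ has level $\ell+1$. Its lower neighbors form the *triangle*
$$T(p)=\{p,\ p-(1,0),\ p-(0,1)\}.$$
A target for this triangle means a target for this decision. The lower neighbors of any other decision of level $\ell+1$ form a subset of some $T(p)$ with $p\in\mathbb Z^2$.

**Tiles.** Divide $\mathbb Z^2$ into the *blocks* $4v+\{0,1,2,3\}^2$ for $v\in\mathbb Z^2$. Remove from them the *spacers* $4v+\{(-1,-1),(-1,0),(0,-1)\}$. The trimmed blocks and the spacers are the *tiles*.

Every triangle meets at most two tiles. To see this, consider the triangles that meet the spacer at $v=0$. For $p\in\{(0,0),(-1,0),(0,-1)\}$, the triangle $T(p)$ has two points in the spacer. For $p\in\{(-1,-1),(-1,1),(1,-1)\}$, it has one point in the spacer and two in a single trimmed block. There are no others. A triangle that avoids all spacers has $p\notin4\mathbb Z^2$, and so meets at most two blocks.

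**Cores and contacts.** We use the blocks with $v\in\{0,\ldots,6n-1\}^2$. Their points are sites because $48n\le\ell$. In each such block, give target 0 to the six triangles $T(4v+p)$ with
$$p\in\{(1,1),(2,1),(1,2),(2,2),(3,2),(2,3)\}.$$
These triangles are connected through shared points. They cover the twelve non-corner points of the block, which we call its *core*.

The triangle $T(4v+(0,2))$ has two points in the core of block $v$ and one in the core of block $v-(1,0)$. The triangle $T(4v+(2,0))$ joins the cores of blocks $v$ and $v-(0,1)$ in the same way. We call these triangles the *contacts* between adjacent blocks.

**The crossing pattern.** Label the $6n\times6n$ blocks with $n\times n$ copies of the array
$$\begin{matrix}
\mathsf O&\mathsf N&\mathsf N&\mathsf N&\mathsf N&\mathsf O\\
\mathsf W&\mathsf 1&\mathsf 2&\mathsf 2&\mathsf E&\mathsf E\\
\mathsf W&\mathsf 1&\mathsf 5&\mathsf 2&\mathsf E&\mathsf E\\
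\mathsf W&\mathsf 4&\mathsf 6&\mathsf 3&\mathsf E&\mathsf E\\
\mathsf W&\mathsf 4&\mathsf 4&\mathsf 3&\mathsf E&\mathsf E\\
\mathsf O&\mathsf S&\mathsf S&\mathsf S&\mathsf S&\mathsf O
\end{matrix}$$
Copy $(i,j)$ lies in column $i$ and row $j$ of the array of copies. Assign targets to the contacts, within and across copies, as follows.

- A contact between equal symbols has target 0.
- The $\mathsf N$–$\mathsf E$ contact of a diagonal copy $(i,i)$ has target 0.
- The other $\mathsf N$–$\mathsf E$ contacts and all $\mathsf S$–$\mathsf E$ contacts have no target.
- Every remaining contact has target 1.

For $i<j$, let $r(ij)$ be the $\mathsf N$–$\mathsf E$ contact of copy $(i,j)$.

### S2.2 Property (A) for Three Components

We first show that any coloring of the tiles with the colors $\{0,1,*\}$ yields a compatible distribution. Let $\omega$ be uniform on $(0,1]$, and let $A^-=\{\omega\le(\ell-1)h\}$. Split the event $\{(\ell-1)h<\omega\le(\ell+2)h\}$ into three events $\Omega_0,\Omega_1,\Omega_*$ of probability $h$ each. Define the events $A_d$ as follows.

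- At levels other than $\ell$ and $\ell+1$, let $A_d=\{\omega\le\mu^*_d\}$.
- For a site of color $c$, let $A_d=A^-\cup\Omega_c$.
- At level $\ell+1$, let $A_d=A^-\cup\Omega_c\cup\Omega_{c'}$, where $c\ne c'$ and $\{c,c'\}$ contains the colors of the lower neighbors of $d$.

The last choice is possible because every triangle meets at most two tiles. The events increase with $d$ and have probabilities $\mu^*_d$. We have $s_r=0$ at levels $\ell$ and $\ell+3$. A triangle has $s_r=0$ if it has one color, and $s_r=1$ if it has two.

Given $\sigma$, color the trimmed blocks of copy $(i,j)$ by
$$\mathsf O=*,\qquad \mathsf N=\mathsf 5=\sigma_i,\qquad \mathsf S=\mathsf 6=1-\sigma_i,\qquad \mathsf E=\sigma_j,\qquad \mathsf W=1-\sigma_j.$$
The symbols $\mathsf 1,\mathsf 2,\mathsf 3,\mathsf 4$ touch the pairs of letters $(\mathsf N,\mathsf W)$, $(\mathsf N,\mathsf E)$, $(\mathsf S,\mathsf E)$, $(\mathsf S,\mathsf W)$, respectively. Color each of these symbols $*$ if its two letters have different colors. Otherwise, give it the bit opposite to their common color. Color all remaining tiles $*$.

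Each of $\mathsf 1,\ldots,\mathsf 4$ then differs from its two letters, and hence from the adjacent $\mathsf 5$ or $\mathsf 6$. Two consecutive symbols in the cycle $\mathsf 1,\mathsf 2,\mathsf 3,\mathsf 4$ share one letter, and their other letters have opposite colors. Exactly one of the two is therefore colored $*$. The pairs $\mathsf 5$–$\mathsf 6$, $\mathsf N$–$\mathsf S$, and $\mathsf E$–$\mathsf W$ have opposite colors, and $\mathsf O$ differs from every other letter. This covers all contacts with target 1. The triangles with target 0 have one color. Hence $V=0$ and $s_{r(ij)}=\mathbf 1\{\sigma_i\ne\sigma_j\}$.

### S2.3 Property (B) for Three Components

Take any compatible distribution. We discard exceptional events in four rounds. If $V=0$, they are all null.

*Round 1.* By (F1), outside an event of probability at most $3hV$, the lower neighbors of each decision with target 0 have equal indicators. Any two decisions of a common level below $k$ are joined by steps of the form $u_i-u_j$. The two ends of such a step are lower neighbors of one decision. Thus all indicators at level $\ell-1$ agree, and so do all indicators at level $\ell+2$.

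Choose $a\le b$ at these two levels, and put $\Omega=A_b\setminus A_a$. Then $\Pr(\Omega)=3h$. Outside $\Omega$ and the discarded event, monotonicity forces every site to have the same indicator as $a$.

A *region* is a maximal connected set of blocks with the same symbol. Outside the discarded event, all core sites of a region have the same indicator. Let $\xi$ denote the indicator of one chosen core site. Then
$$\mathbb E(\xi\mathbf 1_\Omega)=h+O(hV).\tag{S1}$$

*Round 2.* Suppose that two regions with indicators $\xi$ and $\xi'$ share a contact with target 1. By (F2),
$$\mathbb E(|\xi-\xi'|\mathbf 1_\Omega)=2h+O(hV).$$
Since $2\xi\xi'=\xi+\xi'-|\xi-\xi'|$, equation (S1) gives $\mathbb E(\xi\xi'\mathbf 1_\Omega)=O(hV)$. There are $O(k^2)$ contacts. After discarding a total probability of $O(k^2hV)$, we have $\xi\xi'=0$ on $\Omega$ for all such pairs.

*Round 3.* We use the following observation. Suppose three region indicators have sum at most 1 on $\Omega$, outside an event of probability $\epsilon$. By (S1), the integral of their sum over $\Omega$ is $\Pr(\Omega)+O(hV)$. The sum therefore equals 1 on $\Omega$, outside an event of probability $O(\epsilon+hV)$.

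Apply this to the $O(k^2)$ triples of regions that pairwise share contacts with target 1. After discarding a total probability of $O(k^4hV)$, the following sums equal 1 on $\Omega$ in every copy:
$$\begin{gathered}
\xi_{\mathsf N}+\xi_{\mathsf 1}+\xi_{\mathsf 2},\qquad \xi_{\mathsf 5}+\xi_{\mathsf 1}+\xi_{\mathsf 2},\qquad \xi_{\mathsf E}+\xi_{\mathsf 2}+\xi_{\mathsf 3},\\
\xi_{\mathsf S}+\xi_{\mathsf 3}+\xi_{\mathsf 4},\qquad \xi_{\mathsf 6}+\xi_{\mathsf 3}+\xi_{\mathsf 4},\qquad \xi_{\mathsf W}+\xi_{\mathsf 1}+\xi_{\mathsf 4}.
\end{gathered}$$
Because $\xi_{\mathsf 5}\xi_{\mathsf 6}=0$, it follows that
$$\xi_{\mathsf E}+\xi_{\mathsf W}=\xi_{\mathsf N}+\xi_{\mathsf S}=\xi_{\mathsf 5}+\xi_{\mathsf 6}\le1.\tag{S2}$$

The triples also include those along the sides shared by two copies. Let $\mathsf W'$ belong to the copy on the right and $\mathsf S'$ to the copy above. Then
$$\xi_{\mathsf E}+\xi_{\mathsf W'}+\xi_{\mathsf O}=1,\qquad \xi_{\mathsf N}+\xi_{\mathsf S'}+\xi_{\mathsf O}=1,\tag{S3}$$
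where $\mathsf O$ may be the region at either end of the shared side. These two $\mathsf O$-regions therefore have the same indicator. Since $n\ge2$, the shared sides connect all the $\mathsf O$-regions except the four outermost corners. We write $\xi_{\mathsf O}$ for their common indicator.

*Round 4.* Every $\mathsf N$-region and every $\mathsf S$-region touches an $\mathsf O$-region that is not an outermost corner. Together with (S2), this gives $\xi_{\mathsf N}+\xi_{\mathsf S}+\xi_{\mathsf O}\le1$ within each copy. Apply the observation of Round 3 once more, and then use (S2). After discarding a total probability of $\epsilon=O(k^6hV)$, we have on $\Omega$, within every copy,
$$\xi_{\mathsf N}+\xi_{\mathsf S}+\xi_{\mathsf O}=1,\qquad \xi_{\mathsf E}+\xi_{\mathsf W}+\xi_{\mathsf O}=1.\tag{S4}$$

*Conclusion.* Comparing (S3) with (S4) shows that $\xi_{\mathsf N}$ is constant along each column of copies, and that $\xi_{\mathsf E}$ is constant along each row. The diagonal targets make the value in column $i$ equal to the value in row $i$. Call this common value $\eta_i$. When $\xi_{\mathsf O}=1$, all the $\eta_i$ vanish.

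Let $\Lambda$ be the part of $\Omega\cap\{\xi_{\mathsf O}=0\}$ that has not been discarded. By (S1) and (F2),
$$\Pr(\Lambda)=2h+O(k^6hV),\qquad 2hs_{r(ij)}=\Pr(\Lambda,\ \eta_i\ne\eta_j)+O(k^6hV).$$
If $\Pr(\Lambda)>0$, then
$$s_{r(ij)}=\Pr(\eta_i\ne\eta_j\mid\Lambda)+O(k^6V),$$
and these conditional probabilities form a point of $\mathrm{CUT}(K_n)$. If $\Pr(\Lambda)=0$, then $k^6V$ is bounded below by a positive constant, and (B) holds once $C_3$ is large enough. This completes case (i).

### S2.4 Four or More Components

Let $M=m-1$ and $\ell=k-2$. Give target 0 to every decision of level $\ell$ or $\ell+2$. Identify the sites, again the decisions of level $\ell$, with their first $M$ coordinates. The role of the triangles is now played by
$$T(p)=\{p,\ p-u_1,\ldots,p-u_M\}.$$

Assign to each grid vertex $v$ the block $4v+\{0,1,2,3\}^M$. By the bound on the side of the grid, these blocks consist of sites. Give target 0 to $T(4v+p)$ for every $p\in\{1,2,3\}^M$. These sets lie in the block and are connected through shared points. Their union is the core.

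The contact between $v$ and $v-u_j$ is $T(4v+p)$, where $p_j=0$ and all other coordinates of $p$ equal 2. It has one point in the core of $v-u_j$ and the rest in the core of $v$.

Since $H$ is a minor of the grid, its vertices are represented by disjoint connected sets of grid vertices. Give target 0 to the contacts within each of these sets. For each edge $ij$, let $r(ij)$ be a contact between the sets that represent $i$ and $j$.

To prove (A), give color $\sigma_i$ to the blocks that represent $i$, and color 0 to all other sites. Split $\{(\ell-1)h<\omega\le(\ell+1)h\}$ into two events $\Omega_0,\Omega_1$ of probability $h$ each. Assign the event $\{\omega\le(\ell-1)h\}\cup\Omega_c$ to a site of color $c$, and the event $\{\omega\le\mu^*_d\}$ to every other decision $d$. This distribution is compatible with $\mu^*$ and has $V=0$. It gives $s_{r(ij)}=\mathbf 1\{\sigma_i\ne\sigma_j\}$.

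To prove (B), only Round 1 is needed, applied to levels $\ell-1$ and $\ell+1$. Now $\Pr(\Omega)=2h$. Outside an event of probability $mhV$, all core sites that represent $i$ share one indicator $\eta_i$, and all sites agree outside $\Omega$. By (F2),
$$s_{r(ij)}=\Pr(\eta_i\ne\eta_j\mid\Omega)+O(mV).$$
These conditional probabilities form a point of $\mathrm{CUT}(H)$. $\square$
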